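# Enumeration Is Polynomially Optimal for Convexifying Quadratic Programs over Every 0-1 Set, with an Application to Worst-case Multivariate CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract:** A quadratic objective over a set $F$ of $N$ binary vectors of length $r$ can always be linearized by listing the vectors. We prove that there is no set $F$ for which an exact convex formulation does much better. First, for each fixed $\varepsilon>0$, every linear extended formulation of $\operatorname{conv}\{vv^\top:v\in F\}$ has at least $N^{1-\varepsilon}$ inequalities, up to a factor polynomial in $r$. Next, every formulation with second-order, semidefinite, hyperbolic, exponential or power cones has size at least $N^{1/8}$, up to such a factor. Here the size counts the variables and the degrees of the constraints. We apply these results to the worst-case multivariate conditional value-at-risk (CVaR). For simple scalarization polytopes, a fixed confidence level and equally likely scenarios, this risk measure has compact linear or standard conic formulations if and only if the polytopes have polynomially many vertices. The same holds for interval weights, and for ordinal preferences with a most important criterion.

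**Keywords:** extended formulations; binary quadratic programming; correlation polytope; conic programming; multicriteria optimization; conditional value-at-risk

## 1. Introduction

In multicriteria decision making under uncertainty, the weights of the criteria are often known only to lie in a polytope $C$. A risk-neutral decision maker can optimize against the worst weights with a compact linear program (Hu and Mehrotra, 2012). Under risk aversion, finding the worst weights becomes a concave minimization problem. Such problems are the computational bottleneck in optimization with multivariate CVaR (Noyan and Rudolf, 2013; Küçükyavuz and Noyan, 2016).

Liu, Küçükyavuz and Noyan (2017) formulate the worst-case CVaR model with one block of constraints for each vertex of $C$. They also study the bilinear set underlying cut generation, whose convex hull is given by the reformulation-linearization technique (RLT) when $C$ is a simplex. In each of their compact cases, $C$ has few vertices. This raises the question of whether some other structure in $C$, or a more powerful type of convex constraint, could replace vertex enumeration.

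Simplices are known to be special for first-level linearizations (Aubrun et al., 2021; Leclère, 2026), but this does not rule out other formulations. We show that the question leads to a basic one in binary quadratic programming. For which sets $F\subseteq\{0,1\}^r$ does the *quadratic lift*
$$\operatorname{COR}(F)=\operatorname{conv}\{vv^\top:v\in F\}$$
have a formulation much smaller than $|F|$?

The existing lower bounds, in the framework of Yannakakis (1991), concern particular sets. For the full cube, Fiorini et al. (2015) prove an exponential bound for linear formulations, which Kaibel and Weltge (2015) improve to $1.5^r$. Lee et al. (2015) obtain a superpolynomial bound for semidefinite formulations. Kothari and Lin (2026) and Pelleriti and Pokutta (2026) strengthen this line of work, and the latter's bound for stable set polytopes implies $2^{\Omega(r)}$ for the cube. Kwan et al. (2022) construct special polytopes of dimension $N^{o(1)}$, with at most $N$ vertices, that need $N^{1-o(1)}$ inequalities.

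For an arbitrary set of $N$ vectors, one can project onto a cube of dimension at least $\log N/\log(r+1)$ (Sauer, 1972). The results above then give $N^{\Omega(1/\log r)}$. This bound is only polynomial in $r$ when $N=r^{\log r}$, so it does not characterize the compact cases.

### 1.1 Our contributions

We prove lower bounds in terms of $N=|F|$ for every binary set $F$ (Theorem 2.1). Up to factors polynomial in $r$, they are $N^{1-\varepsilon}$ for linear formulations and $N^{1/8}$ for convex formulations, with size measured as in Definition 2.2. Thus, a family of binary quadratic programs has compact exact convex formulations if and only if it has polynomially many feasible solutions.

For linear formulations, the minimum number of inequalities is $N^{1-o(1)}$ whenever $N$ is superpolynomial in $r$. For example, it is $(n!)^{1-o(1)}$ for the quadratic assignment problem and $2^{r-o(r)}$ for the full cube.

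The proofs do not look for a hard substructure inside $F$. They use the fact that the level sets of a random integer linear form vary smoothly with the level, on every binary set.

We then answer the question on worst-case CVaR for all simple polytopes and for two common degenerate families (Theorem 5.1 and Corollary 5.1). At a fixed confidence level, the number of equally likely scenarios required is only quadratic in the number of inequalities used for $C$.

### 1.2 Outline

Section 2 states the main theorem and proves the smoothing lemma. Sections 3 and 4 treat convex and linear formulations, respectively. Section 5 applies the results to worst-case CVaR, and Section 6 concludes.

## 2. Quadratic Lifts of 0-1 Sets

We write $[n]=\{1,\dots,n\}$. In Sections 2–4, $F\subseteq\{0,1\}^r$ has $N\ge2$ elements and $h=\lceil\log_2N\rceil$. Note that $h\le r$.

### 2.1 Formulations and Their Size

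**Definition 2.1 (Formulation)** *A convex formulation of a set $S$ is a convex set $Q\subseteq\mathbb R^m$ together with an affine map $\pi$ such that $\pi(Q)=S$. It is linear if $Q$ is described by linear equations and inequalities.*

Coefficients may be arbitrary real numbers. To treat nonlinear constraints together, we count how often a curve can leave $Q$. A *rational curve of degree $D$* is a map $y(t)=(P_1(t),\dots,P_m(t))/P_0(t)$ on an interval where $P_0>0$, with all $P_i$ polynomials of degree at most $D$. It *exits $Q$ at least $e$ times* if there are $t_1<t_1'<\dots<t_e<t_e'$ with $y(t_i)\in Q$ and $y(t_i')\notin Q$.

**Definition 2.2 (Order and size)** *The order of $Q\subseteq\mathbb R^m$ is the least positive integer $s$ such that, for every $D\ge1$, no rational curve of degree $D$ exits $Q$ more than $sD$ times. It is infinite if no such integer exists. The size of the formulation is $\max\{m,s\}$.*

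The next result, proved in Appendix A, shows that this size is at most a constant times the usual one. A lower bound on it therefore applies to all the usual formulations.

**Proposition 2.1** *The order is subadditive under intersection and does not increase under affine preimages. Moreover:*

- (i) *A polynomial inequality $f\ge0$ of degree $e\ge1$ defines a set of order at most $e$.*
- (ii) *A closed hyperbolicity cone of a polynomial of degree $e$ has order at most $e$. This includes second-order cones ($e=2$) and the cone of $e\times e$ positive semidefinite matrices.*
- (iii) *The three-dimensional exponential and power cones have order at most $8$.*

Enumeration gives a linear formulation of $\operatorname{COR}(F)$ with $N$ variables and $N$ inequalities. Our main result is the converse.

**Theorem 2.1** *There is an absolute constant $\kappa$, and for each $\varepsilon\in(0,1)$ a constant $c_\varepsilon>0$, such that the following hold for every $F\subseteq\{0,1\}^r$ with $N=|F|\ge2$.*

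- (i) *Every linear formulation of $\operatorname{COR}(F)$ has at least $c_\varepsilon N^{1-\varepsilon}r^{-\kappa/\varepsilon^2}$ inequalities.*
- (ii) *Every convex formulation of $\operatorname{COR}(F)$ with $m$ variables and order $s$ satisfies*
$$N\le\kappa\, m^2s^6r^6(\log_2N)^{24}.$$
*In particular, its size is $\Omega\big(N^{1/8}/(r^{3/4}\log^3N)\big)$.*

**Remark 2.1** Some $\dim\operatorname{aff}(F)\le m$ coordinates determine the members of $F$. After projecting onto them, we may assume $r\le m$ in (ii). Hence the size is also $\Omega(N^{1/15})$, with no dependence on $r$.

### 2.2 Level Sets of a Random Linear Form

For an integer $W\ge2$, let $\mu_W$ be the law of a vector $b\in\mathbb Z^r$ with independent coordinates, each a sum of $h$ independent uniform elements of $\{0,\dots,W-1\}$. Then $0\le b_j<hW$, and every value of $b_j$ has probability at most $1/W$.

Let $A\subseteq\{0,1\}^r$ have at most $M\le N$ elements, with fixed weights $a_v\in[-1,1]$. Write $\mathrm e(z)=\exp(2\pi\sqrt{-1}\,z)$. For an integer linear form $g$, define the *profile* $\nu$, its transform $\hat\nu$, and its *noise* $\eta$ by
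$$\nu(t)=\sum_{v\in A:\,g(v)=t}a_v,\qquad \hat\nu(\theta)=\sum_{v\in A}a_v\,\mathrm e(\theta g(v)),\qquad \eta=\int_{1/W\le|\theta|\le1/2}|\hat\nu(\theta)|\,d\theta .$$

**Lemma 2.1 (Smoothing)**

- (i) *If $g(v)=(b+b^0)^\top v$, where $b\sim\mu_W$ and $b^0\in\mathbb Z^r$ is fixed, then $\mathbb E\,\eta^2\le2M$.*
- (ii) *For every integer linear form $g$, real $t_0$, radius $\rho>0$ and integer $D\ge0$, there is a real polynomial $P$ of degree at most $D$ such that*
$$|\nu(t)-P(t)|\le\eta+M\frac{(2\pi\rho/W)^{D+1}}{(D+1)!}\quad\text{for all integers }t\text{ with }|t-t_0|\le\rho .$$

**Proof.** For $1/W\le|\theta|\le1/2$, we have $W|\sin\pi\theta|\ge2$. Therefore
$$|\mathbb E\,\mathrm e(\theta b_j)|=\Big|\frac{\sin\pi W\theta}{W\sin\pi\theta}\Big|^h\le2^{-h}\le\frac1N .$$
Distinct binary vectors $v,v'$ differ by $\pm1$ in some coordinate, so $|\mathbb E\,\mathrm e(\theta g(v)-\theta g(v'))|\le1/N$. Expanding the square gives $\mathbb E|\hat\nu(\theta)|^2\le M+M^2/N\le2M$. Part (i) follows from the Cauchy–Schwarz inequality.

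By Fourier inversion, $\nu$ differs at each integer by at most $\eta$ from the real function
$$t\mapsto\int_{|\theta|<1/W}\hat\nu(\theta)\,\mathrm e(-\theta t)\,d\theta .$$
The derivative of order $D+1$ of this function is at most $M(2\pi/W)^{D+1}$ in absolute value. Its Taylor polynomial at $t_0$ proves (ii). $\square$

## 3. Convex Formulations

For an integer $l$, let $q_l(t)=(t-l)(t-l-1)$. For every integer linear form $g$, the inequality $q_l(g(v))\ge0$ is affine in $vv^\top$ and valid for $\operatorname{COR}(F)$ (Boros and Hammer, 1993). However, $q_l(l+\frac12)=-\frac14$. This contrast also underlies the knapsack bound of Grigoriev (2001).

We show that the lifted barycenters of the level sets of $g$ lie close to a curve of low degree. This curve is inside the formulation at many consecutive integers and outside it at the half-integers between them. We use a maximum-volume normalization, as in Rothvoß (2013). Degree counting is used to bound the size of lifts by Gouveia et al. (2013).

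We also need Markov's inequality: a polynomial $P$ of degree at most $D'$ on an interval $I$ of length $W$ satisfies $\max_I|P'|\le(2D'^2/W)\max_I|P|$. If $I$ has integer endpoints, each of its points is within $1/2$ of an integer in $I$. Hence, as in Ehlich and Zeller (1964),
$$\max_I|P|\le2\max_{I\cap\mathbb Z}|P|\qquad\text{whenever }W\ge2D'^2. \tag{1}$$

**Proof of Theorem 2.1(ii).** Let $(Q,\pi)$ be the formulation, and set
$$D=h+35,\qquad W=16sD^3,\qquad T=rhW .$$
It suffices to show that $\sqrt N\le640\,mT^3$. Suppose otherwise.

*Step 1: normalization.* For each $v\in F$, choose $u_v\in Q$ with $\pi(u_v)=vv^\top$. Among these points, choose $u_0,\dots,u_{m'}$, with $m'\le m$, spanning a simplex of maximum volume in the affine hull of all the $u_v$. Write
$$u_v=\sum_ia^i_vu_i,\qquad\sum_ia_v^i=1 .$$
Cramer's rule and maximality give $|a^i_v|\le1$.

Let $g(v)=b^\top v$ with $b\sim\mu_W$. Let $\nu_i$ and $\eta_i$ be the profile and noise of the weights $a^i$. By Lemma 2.1(i), we can fix $b$ with $\sum_i\eta_i\le(m+1)\sqrt{2N}$. Then
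$$E:=2\sum_i(\eta_i+1)\le10m\sqrt N .$$
With $F_t=\{v\in F:g(v)=t\}$, we have
$$\sum_i\nu_i(t)u_i=\sum_{v\in F_t}u_v,\qquad\sum_i\nu_i(t)=|F_t|. \tag{2}$$

*Step 2: the curve.* The values of $g$ on $F$ lie in $\{0,\dots,T-1\}$. Choose $t_0$ with $|F_{t_0}|\ge N/T$, and let $I=[t_0,t_0+W]\subseteq[0,2T]$. Since $D+1>4\pi e$,
$$N\frac{(2\pi)^{D+1}}{(D+1)!}\le N2^{-(D+1)}\le1 .$$
Apply Lemma 2.1(ii) to $\nu_i$ with $\rho=W$, and add $\eta_i+1$ to the resulting polynomial. This gives polynomials $P_i$ of degree at most $D$ such that
$$e_i(t):=P_i(t)-\nu_i(t)\ge0,\qquad\sum_ie_i(t)\le E\qquad(t\in I\cap\mathbb Z). \tag{3}$$

Let $P=\sum_iP_i$. It is nonnegative on $I\cap\mathbb Z$. Let $t_1$ maximize it there, so that $P(t_1)\ge N/T$. By (1) and Markov's inequality, $|P'|\le4D^2P(t_1)/W$ on $I$. Choose an interval $I'\subseteq I$ of length $W/(8D^2)=2sD$ with $t_1$ as an endpoint. Then
$$P(t)\ge\frac N{2T}\qquad(t\in I'). \tag{4}$$
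Thus $y(t)=\sum_iP_i(t)u_i/P(t)$ is a rational curve of degree $D$ on $I'$. At an integer $t\in I'$, relations (2) and (3) give
$$y(t)=\frac{\sum_{v\in F_t}u_v+\sum_ie_i(t)u_i}{|F_t|+\sum_ie_i(t)}\in Q .$$

*Step 3: half-integers.* Let $l$ be an integer with $[l,l+1]\subseteq I'$. Composing the valid inequality above with $\pi$ gives an affine function $f_l$ that is nonnegative on $Q$ and satisfies $f_l(u_v)=q_l(g(v))$. Consider the polynomial
$$R_l(t)=\sum_iP_i(t)\big(f_l(u_i)-q_l(t)\big),$$
of degree at most $D+2$.

At an integer $t\in I$, the part contributed by the $\nu_i$ equals $\sum_{v\in F_t}(f_l(u_v)-q_l(t))=0$. Both $f_l(u_i)$ and $q_l(t)$ lie in $[0,4T^2]$, so (3) gives $|R_l(t)|\le4T^2E$. By (1), $|R_l|\le8T^2E$ throughout $I$. At $t=l+\frac12$, we use (4) to obtain
$$P(t)f_l(y(t))=R_l(t)-\frac{P(t)}4\le80\,mT^2\sqrt N-\frac N{8T}<0 .$$
Hence $y(l+\frac12)\notin Q$. The curve exits $Q$ at least $2sD$ times, which contradicts the definition of $s$. $\square$

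## 4. Linear Formulations

Given an integer linear form $g$, call $v\in A$ *exposed in $A$* if $g$ does not take the value $g(v)-1$ on $A$. The next lemma is a form of the rectangle covering argument (Yannakakis, 1991; Fiorini et al., 2015).

**Lemma 4.1** *Suppose that $\operatorname{COR}(F)$ has a linear formulation with $R$ inequalities. Then there are sets $A_0,\dots,A_R\subseteq F$ such that, for every integer linear form $g$, each $v\in F$ is exposed in one of them.*

**Proof.** Let the inequalities be $\ell_i\ge0$ for $i\in[R]$, and put $\ell_0\equiv1$. Choose lifts $u_v$ as before, and let $A_i=\{v\in F:\ell_i(u_v)>0\}$.

Fix $g$ and $v$. There is an affine function $f$, nonnegative on $Q$, with $f(u_{v'})=(g(v')-g(v)+1)^2$ for all $v'\in F$. By Farkas' lemma, $f=\sum_{i=0}^R\lambda_i\ell_i$ on $Q$ for some $\lambda\ge0$. Since $f(u_v)=1$, some $i$ has $\lambda_i>0$ and $v\in A_i$. Every $v'\in A_i$ then has $f(u_{v'})>0$, so $g(v')\ne g(v)-1$. $\square$

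It remains to find a random form that exposes few points of every set. Fix an integer $L\ge1$, and put
$$k=8L^2,\qquad\Lambda=\Big\lceil\max\big\{N^{1/L^2},\,(24Lk2^khr)^8\big\}\Big\rceil,\qquad K=\Lambda^L .$$
Then $K^L\ge N$ and $\Lambda\ge\max\{e^{3\pi},\,3\cdot4^kr,\,3rh\}$. We first show that an empty level is very unlikely near a large part of a set.

**Lemma 4.2** *Let $W=\Lambda^{2i}$ for some $i\in[L]$, and let $w=W/\Lambda$. Fix $t\in\mathbb Z$, $b^0\in\mathbb Z^r$, and a set $A\subseteq F$ with $M\ge1$ elements. Let $g(v)=(b+b^0)^\top v$ with $b\sim\mu_W$. Let $\mathcal E$ be the event that no $v\in A$ has $g(v)=t$, while at least $M/K$ points $v\in A$ have $|g(v)-t|\le w$. Then*
$$\mathbb P(\mathcal E)\le3(2r)^kK^8/M .$$

**Proof.** We may assume $M\ge2^kK$, since otherwise the bound exceeds one. For a $k$-element set $J\subseteq[r]$ and a pattern $\sigma\in\{0,1\}^J$, let $\nu^{J,\sigma}$ and $\eta^{J,\sigma}$ be the profile and noise of $\{v\in A:v_J=\sigma\}$, with unit weights. Call an integer $z$ a *gap* of $(J,\sigma)$ if
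$$\eta^{J,\sigma}\le M/K^4,\qquad\nu^{J,\sigma}(z)=0,\qquad\nu^{J,\sigma}(z')\ge M/K^3\ \text{ for some }z'\text{ with }|z'-z|\le w .$$
By Lemma 2.1(i) and a union bound,
$$\mathbb P\big(\eta^{J,\sigma}>M/K^4\text{ for some }(J,\sigma)\big)\le2(2r)^kK^8/M . \tag{5}$$

*Step 1: if $\mathcal E$ occurs and the event in (5) does not, then $t$ is a gap of $k$ linearly independent patterns on a common set $J$.*

Let $B_0=\{v\in A:|g(v)-t|\le w\}$, so $|B_0|\ge M/K\ge2^k$. For $u=1,\dots,k$, take a coordinatewise majority vector of $B_{u-1}$. At most one member of $B_{u-1}$ equals this vector. Since $|B_{u-1}|\ge2$, there is a coordinate $j_u$ in which at least $|B_{u-1}|/(2r)$ members differ from it. Let $B_u'$ consist of these differing members, and let $B_u=B_{u-1}\setminus B_u'$. Then $|B_u|\ge|B_{u-1}|/2$, so the construction can continue.

The coordinates $j_u$ are distinct, because $j_1,\dots,j_{u-1}$ are constant on $B_{u-1}$. Put $J=\{j_1,\dots,j_k\}$ and $B'_{k+1}=B_k$. Let $\sigma^u$ be the most frequent pattern on $J$ in $B_u'$. It occurs at least $|B_0|/(4^kr)$ times.

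For $u\le k$, the difference $\sigma^u-\sigma^{k+1}$ vanishes at $j_1,\dots,j_{u-1}$ and is nonzero at $j_u$. Thus the $k+1$ patterns span $\mathbb R^J$, and $k$ of them are linearly independent. For each pattern, some level within distance $w$ of $t$ contains at least
$$\frac{M}{K\cdot4^kr\cdot3w}\ge\frac M{K^3}$$
of its points, since $w\le K^2/\Lambda$. This proves the claim.

*Step 2: for every $g$ and $(J,\sigma)$, any block of $w$ consecutive integers contains at most $24Lw\Lambda^{-1/4}$ gaps.*

Let $D=4L$ and $\delta=\lceil5w\Lambda^{-1/4}\rceil\le6w\Lambda^{-1/4}$. If the claim fails, the block contains more than $D\delta$ gaps. We can then choose gaps $z_0<\dots<z_D$ in it with consecutive differences at least $\delta$.

Extend the block by $w$ integers on each side. On the extended block, Lemma 2.1(ii) approximates $\nu^{J,\sigma}$ by a polynomial $P$ of degree at most $D$, with error at most
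$$\frac M{K^4}+M\frac{(3\pi/\Lambda)^{D+1}}{(D+1)!}\le\frac M{K^4}+\frac{Me^{3\pi}}{\Lambda^{4L+1}}\le\frac{2M}{K^4}.$$
Hence $|P(z_u)|\le2M/K^4$ for all $u$, while $P(z')\ge M/(2K^3)$ at some $z'$ in the extended block. Lagrange interpolation, together with $2^D\le D!$, gives
$$\frac M{2K^3}\le\frac{2M}{K^4}\sum_{u=0}^D\frac{(3w/\delta)^D}{u!\,(D-u)!}\le\frac{2M}{K^4}\Big(\frac{3w}\delta\Big)^D\le\frac{2M}{K^3}\Big(\frac35\Big)^D .$$
This is impossible for $D\ge4$.

*Step 3: independent patterns rarely share the gap $t$.*

Fix $J$ and linearly independent patterns $\sigma^1,\dots,\sigma^k$. Condition on the coordinates of $b$ outside $J$. On the points with pattern $\sigma$, the vector $b_J$ adds the constant $b_J^\top\sigma$ to $g$. It therefore leaves the noise unchanged and translates the set of gaps by $b_J^\top\sigma$.

We have $0\le b_J^\top\sigma^u<khW$. By Step 2, at most $24LkhW\Lambda^{-1/4}$ values of $b_J^\top\sigma^u$ make $t$ a gap of $(J,\sigma^u)$. The $k$ values $b_J^\top\sigma^u$ determine $b_J$, and each $b_J$ has probability at most $W^{-k}$. So $t$ is a common gap with probability at most $(24Lkh\Lambda^{-1/4})^k$.

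There are at most $r^k2^{k^2}$ choices of $J$ and the patterns. The total probability is thus at most
$$\big(24Lk2^khr\Lambda^{-1/4}\big)^k\le\Lambda^{-k/8}\le1/N\le1/M .$$
Adding (5) completes the proof. $\square$

Using $L$ scales removes the assumption that a large part of the set lies near the empty level.

**Proposition 4.1** *Let $g(v)=(b^1+\dots+b^L)^\top v$, where the $b^i\sim\mu_{\Lambda^{2i}}$ are independent. For every $A\subseteq F$, the expected number of points exposed in $A$ is at most $6Lrh(2r)^kK^{10}$.*

**Proof.** For $0\le i\le L$ and $t\in\mathbb Z$, define
$$g_i(v)=\sum_{j>i}(b^j)^\top v,\qquad T_i=rh\sum_{j=1}^i\Lambda^{2j},\qquad A_i(t)=\{v\in A:t-T_i\le g_i(v)\le t+1\}.$$
Since $0\le g_{i-1}-g_i\le T_i-T_{i-1}$ on $F$, we have $A_0(t)\subseteq\dots\subseteq A_L(t)$. Every $v\in A_{i-1}(t)$ satisfies
$$|g(v)-t|\le T_{i-1}+1\le\Lambda^{2i-1}.$$

Suppose that some point at level $t+1$ is exposed. Then $g$ misses $t$ on $A$, and the exposed points at level $t+1$ form the nonempty set $A_0(t)$. As $|A_L(t)|\le K^L$, some $i\in[L]$ satisfies $|A_{i-1}(t)|\ge|A_i(t)|/K$. For this $i$, the event of Lemma 4.2 occurs for the set $A_i(t)$ at scale $W=\Lambda^{2i}$. Denote that event by $\mathcal E_{i,t}$. The number of exposed points at level $t+1$ is therefore at most
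$$\sum_{i\in[L]}|A_i(t)|\,\mathbf 1[\mathcal E_{i,t}] .$$

The set $A_i(t)$ does not depend on $b^i$. Condition on all $b^j$ with $j\ne i$, and take their sum as $b^0$. By Lemma 4.2, the $i$th term has expectation at most $3(2r)^kK^8$. Finally, there are at most $T_L\le2rhK^2$ possible levels. $\square$

**Proof of Theorem 2.1(i).** Lemma 4.1 and Proposition 4.1 give
$$N\le(R+1)\,6Lrh(2r)^k\Lambda^{10L}.$$
Since $h\le r$, we have $\Lambda\le2N^{1/L^2}(24Lk2^kr^2)^8$. Consequently,
$$N\le(R+1)\,C_L\,N^{10/L}r^{170L^2},$$
where $C_L$ depends only on $L$. Also $R\ge1$, because $\operatorname{COR}(F)$ is not an affine space. Taking $L=\lceil10/\varepsilon\rceil$ proves the claim. $\square$

## 5. Worst-case CVaR Model

Consider $d$ criteria, $n$ scenarios with probabilities $p_i>0$, and a confidence level $\alpha\in(0,1)$. Let $C$ be a polytope in the unit simplex of $\mathbb R^d$. A random outcome vector $X$ is given by its realizations $x_1,\dots,x_n\in\mathbb R^d$, and larger values are preferred. The worst-case CVaR enters an optimization model through its hypograph
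$$H=\Big\{(X,\psi):\psi\le\min_{c\in C}\operatorname{CVaR}_\alpha(c^\top X)\Big\}.$$
The outcomes are variables here, since they depend on the decisions. If $C$ has $N$ vertices, the formulation of Liu et al. (2017) represents $H$ with $N(2n+1)$ inequalities.

The linear programming dual of the formula of Rockafellar and Uryasev (2000) gives
$$\min_{c\in C}\operatorname{CVaR}_\alpha(c^\top X)=\frac1\alpha\min_{\gamma\in\Gamma}\sum_{i\in[n]}p_i\,x_i^\top\gamma_i, \tag{6}$$
where $\gamma_i$ is the $i$th row of $\gamma$ and
$$\Gamma=\operatorname{conv}\Big\{\beta c^\top:c\in C,\ \beta\in[0,1]^n,\ \sum_ip_i\beta_i=\alpha\Big\}.$$
For equal probabilities and integer $\alpha n$, the polytope $\Gamma$ is linearly isomorphic to the convex hull studied by Liu et al. through the RLT.

### 5.1 Reduction to a Quadratic Lift

Let $a_j^\top c\ge0$, $j\in[r]$, be inequalities valid for $C$. Every affine inequality can be written this way, since the weights sum to one. Let $\tau(c)\in\{0,1\}^r$ indicate which of them are tight at $c$. Their *top pattern set* $F$ consists of those vectors $\tau(c)$, $c\in C$, with the largest number of ones. We assume that
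$$\text{some }r(r+1)/2\text{ scenarios have total probability at most }\min\{\alpha,1-\alpha\}. \tag{7}$$
For equal probabilities and fixed $\alpha$, this holds with $n=O(r^2)$.

**Proposition 5.1** *Under (7), $\operatorname{COR}(F)$ is a linear image of the intersection of $\Gamma$ with the solution set of two linear equations.*

**Proof.** Index the scenarios in (7) by the pairs $j\le l$ in $[r]$. The inequality $\sum_{j\le l}(a_j+a_l)^\top\gamma_{jl}\ge0$ is valid for $\Gamma$. A generator $\beta c^\top$ satisfies it with equality if and only if $\beta_{jl}\le\tau_j(c)\tau_l(c)$ for all $j\le l$. Restrict to this face.

Let $\omega$ be the number of ones in the members of $F$. Each $\beta_{jl}$ is the sum of the entries of $\gamma_{jl}$, so it is linear in $\gamma$. On the face, the inequality $\sum_{j\le l}\beta_{jl}\le\omega(\omega+1)/2$ is valid. A generator attains equality if and only if $\tau(c)\in F$ and $\beta_{jl}=\tau_j(c)\tau_l(c)$ for all $j\le l$.

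Every member of $F$ occurs in this way. Indeed, by (7), any values $\beta_{jl}\in[0,1]$ extend to some $\beta\in[0,1]^n$ with $\sum_ip_i\beta_i=\alpha$. Projecting onto the $\beta_{jl}$ gives $\operatorname{COR}(F)$. $\square$

We pass from $H$ to $\Gamma$ by duality. A *standard conic formulation* has $Q=\{y:By+b\in\mathcal K\}$, where $\mathcal K$ is a product of zero, nonnegative, second-order, semidefinite, exponential and power cones. Its *conic size* is the number of rows plus the number of columns of $B$.

**Proposition 5.2** *If $H$ has a linear formulation with $R$ inequalities, then $\Gamma$ has one with at most $R+1$ inequalities. If $H$ has a standard conic formulation of conic size $S$, then $\Gamma$ has a convex formulation of size $O(S)$.*

**Proof.** Write $\pi(y)=(X(y),\psi(y))$, and let
$$f_\gamma(y)=\sum_ip_i\,x_i(y)^\top\gamma_i-\alpha\psi(y).$$
By (6) and separation, $\gamma\in\Gamma$ if and only if $f_\gamma\ge0$ on $Q$.

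Replace $\mathcal K$ by its smallest face containing all $By+b$ with $y\in Q$. Faces of semidefinite cones are isomorphic to semidefinite cones. Proper faces of the other factors are isomorphic to orthants of dimension at most two. We can thus write $Q$ as
$$B_1y+b_1=0,\qquad B_2y+b_2\in\mathcal K',$$
with no more rows than before, where $\mathcal K'$ is a full-dimensional product of standard cones and the system is strictly feasible.

By strong conic duality (Ben-Tal and Nemirovski, 2001), $f_\gamma\ge0$ on $Q$ if and only if
$$f_\gamma(y)\equiv\lambda_0+\lambda_1^\top(B_1y+b_1)+\lambda_2^\top(B_2y+b_2)$$
for some $\lambda_0\ge0$, some $\lambda_1$, and some $\lambda_2$ in the dual cone of $\mathcal K'$. Comparing coefficients gives at most $S+1$ linear equations in $(\gamma,\lambda)$. Each factor of $\mathcal K'$ is linearly isomorphic to its dual. Moreover, $nd\le S$ because $H$ is full-dimensional. Proposition 2.1 now gives size $O(S)$. In the linear case, the only inequalities are the at most $R+1$ sign constraints on $\lambda_0$ and $\lambda_2$. $\square$

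### 5.2 Characterization of the Compact Cases

We consider three types of scalarization polytopes.

- (a) *Simple polytopes:* each vertex lies on exactly $\dim C$ facets. Let $r$ be the number of facets.
- (b) *Interval weights:* $C$ is cut from the unit simplex by bounds $\underline c_j\le c_j\le\bar c_j$, with $0\le\underline c_j<\bar c_j$. Let $r=2d-2$.
- (c) *Ordinal preferences with a most important criterion:* $C$ is cut from the unit simplex by inequalities $c_i\ge c_j$, which include $c_1\ge c_j$ for all $j$. Let $r=2d-2$.

**Theorem 5.1** *Let $C$ be of type (a), (b) or (c), with $N$ vertices, and assume (7). Put $N'=N/d$ in case (b) and $N'=N$ otherwise, and suppose that $N'\ge2$.*

- (i) *For each $\varepsilon\in(0,1)$, every linear formulation of $H$ or $\Gamma$ has at least $c_\varepsilon(N')^{1-\varepsilon}r^{-\kappa/\varepsilon^2}-1$ inequalities.*
- (ii) *Every convex formulation of $\Gamma$ has size $\Omega\big((N')^{1/8}/r^4\big)$. The same bound holds for the conic size of every standard conic formulation of $H$.*

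**Proof.** Adding two linear equations adds no inequalities to a linear formulation, and raises the order of a convex one by at most four. Also $\log_2|F|\le r$. By Theorem 2.1 and Propositions 5.1 and 5.2, it therefore suffices to find $r$ valid inequalities with $|F|\ge N'$.

In case (a), take the facet inequalities. The top patterns are exactly the $N$ distinct patterns of the vertices.

In case (b), a vertex has at most one coordinate strictly between its bounds. Hence, for some $j$, at least $N/d$ vertices have every coordinate other than $j$ at a bound. Take the $2d-2$ bounds on these other coordinates. At most $d-1$ of them are tight at any point. The selected vertices attain this number and have distinct patterns.

In case (c), each $c\in C$ is a convex combination of the uniform distributions on its upper level sets, and these belong to $C$. So every vertex satisfies $c_j\in\{0,c_1\}$ for all $j$. Take the inequalities $c_j\ge0$ and $c_1-c_j\ge0$ for $j\ge2$. Since $c_1>0$ on $C$, at most $d-1$ of them are tight at any point. All vertices attain this number and have distinct patterns. $\square$

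**Corollary 5.1** *Fix $\alpha\in(0,1)$, and let the scenarios be equally likely. For any family of polytopes of types (a)–(c), the following are equivalent.*

- (i) *The number of vertices is bounded by a polynomial in $d+r$.*
- (ii) *For all $n$, $H$ has a linear formulation whose numbers of variables and constraints are polynomial in $d+r+n$.*
- (iii) *For all $n$, $H$ has a standard conic formulation of conic size polynomial in $d+r+n$.*
- (iv) *For all $n$, $\Gamma$ has a convex formulation of size polynomial in $d+r+n$.*

**Proof.** The vertex formulation shows that (i) implies (ii), which implies (iii). Proposition 5.2 then gives (iv). Finally, Theorem 5.1(ii) with $n=O(r^2)$ shows that (iv) implies (i). $\square$

**Remark 5.1** A complete ranking of the criteria gives a simplex (Liu et al., 2017). Knowing only that the first criterion is the most important gives $2^{d-1}$ vertices. In that case, for fixed $\alpha$, linear formulations need $2^{d-o(d)}$ inequalities already with $O(d^2)$ equally likely scenarios.

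## 6. Conclusions

For every binary set, the smallest exact convex formulation of its quadratic lift has size polynomially related to the number of its points. For linear formulations, the exponent is one. Consequently, the number of vertices decides whether the worst-case multivariate CVaR has a compact linear or standard conic formulation, for all simple scalarization polytopes and for the two further families in Section 5.2.

These bounds concern exact formulations. They do not bound the running time of cut generation or the size of approximate formulations. We do not know whether the exponent $1/8$ can be raised to $1-\varepsilon$ for semidefinite formulations of every binary set. For a general degenerate polytope, Proposition 5.1 gives a bound in terms of its top pattern sets, and we leave open whether Corollary 5.1 extends to all such polytopes.

## Appendix A. Orders of the standard constraints

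**Proof of Proposition 2.1.** Assign each exit from an intersection to a set that is violated at $t_i'$. The exits assigned to one set are exits from that set, which proves subadditivity. Affine maps send rational curves of degree $D$ to rational curves of degree $D$, which proves the claim on preimages. Now consider a curve of degree $D$ with a given nonempty finite list of exits.

(i) The polynomial $P_0(t)^ef(y(t))$ is nonzero and has degree at most $eD$. It has a root in each of the disjoint intervals $[t_i,t_i')$.

For a closed convex cone with nonempty interior, we may multiply the curve by $P_0$ and then add a small interior vector. In (ii) and (iii), we can therefore assume that the curve is polynomial, lies in the interior at each $t_i$, and lies outside at each $t_i'$. Let $t_i^*\in(t_i,t_i')$ be the first time after $t_i$ at which it meets the boundary.

(ii) The hyperbolic polynomial is nonzero in the interior of its cone and vanishes on the boundary. Its composition with the curve is thus a nonzero polynomial of degree at most $eD$ that vanishes at every $t_i^*$.

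(iii) The interior has the form $\{y_1>0,\ y_2>0,\ \phi>0\}$. For the exponential cone, $\phi=\ln(y_1/y_2)-y_3/y_2$. For the power cone with parameter $a\in(0,1)$, $\phi=1-y_3^2y_1^{-2a}y_2^{2a-2}$. Each $t_i^*$ is a root of $y_1y_2$ or of $\phi$.

The polynomial $y_1y_2$ has at most $2D$ roots, so the region where $y_1,y_2>0$ consists of at most $2D+1$ intervals. There, the derivative of $\phi$ along the curve is a positive function times a fixed polynomial of degree less than $4D$. If this polynomial is nonzero, Rolle's theorem gives at most $6D$ roots of $\phi$. If it is zero, then $\phi$ is locally constant and every $t_i^*$ is a root of $y_1y_2$. In both cases, there are at most $8D$ exits. $\square$
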